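# Sharp rates of convergence of convex sample average approximation from pointwise error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a continuous convex function on a compact convex set in $\mathbb R^n$. Let $\hat f$ be a random continuous convex function which, at each fixed point, is within $\sigma$ of $f$ with probability at least $1-\delta$. We study what this hypothesis alone implies for optimization, with no independence, moment or Lipschitz condition. For $\delta\le c/n$, the minimum of $\hat f$ and the barycenter of a Gibbs density built from $\hat f$ both have error $O(\sigma(1+n/\log\frac1{n\delta}))$ with probability $1-O(\sqrt{n\delta})$. For $n\ge2$ and confidence $3/4$, this error is minimax optimal up to an absolute constant when $\delta\le c/n^2$, and no finite error can be guaranteed when $\delta>1/(2n)$. Consequently, any sampling scheme with pointwise $L^p$ error $O(N^{-1/2})$, uniformly in the point, yields an $\epsilon$-optimal solution from $O(n^{2+2/p}\epsilon^{-2})$ samples. The usual sample average minimizer can need exponentially many, even under pairwise independent sampling.

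**Keywords:** SAA; heavy tailed distributions; non-iid sampling; minimax rate; log-concave measures

## 1 Introduction

Consider the stochastic convex program
$$v^*=\min_{x\in\mathcal X}f(x),\qquad f(x)=\mathbb E[F(x,\xi)].$$
Its sample average approximation (SAA) replaces $f$ by $\hat f_N(x)=\frac1N\sum_{i=1}^NF(x,\xi^i)$. For most sampling schemes, the available information is an error bound at a fixed $x$. The decision, however, depends on the sample. A central task of SAA theory is to turn the pointwise bound into a guarantee for that decision.

The standard method covers $\mathcal X$ by a finite net and applies a union bound, using a Lipschitz or calmness condition between net points. It has been developed for light tails under iid sampling [2] and under general sampling [3, 4]. Jiang, Chen and Yang [1] carried it over to heavy tails and general sampling, and obtained polynomial rates. The net has exponentially many points in the dimension $n$. Exponential tail bounds absorb this factor, but with polynomial tail bounds the resulting sample size is exponential in $n$.

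For iid samples much better results are known, both for heavy tails [5, 6] and for bounded Lipschitz losses [7]. Their proofs use independence. Without independence, the classical convexity lemma says that pointwise convergence in probability of convex functions is locally uniform, and hence controls minimizers [8]. Its proof again uses an exponentially large grid.

We ask for the best possible conversion. Throughout, $\mathcal X\subset\mathbb R^n$ is compact and convex with nonempty interior. The function $f$ is continuous and convex on $\mathcal X$, and $\hat f$ is a random continuous convex function on $\mathcal X$. We call the pair $(f,\hat f)$ **$(\sigma,\delta)$-accurate** if
$$\mathbb P\{|\hat f(x)-f(x)|>\sigma\}\le\delta\qquad\text{for every }x\in\mathcal X. \tag{1}$$
Nothing is assumed about the size of the error when it exceeds $\sigma$. We estimate $v^*$ by the usual $\hat v=\min_{\mathcal X}\hat f$. As the decision we take, for a temperature $\tau>0$, the barycenter
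$$\hat x_\tau=\frac{\int_{\mathcal X}x\,e^{-\hat f(x)/\tau}\,dx}{\int_{\mathcal X}e^{-\hat f(x)/\tau}\,dx}. \tag{2}$$

Our contributions are the following.

- Under (1), both $\hat v$ and $\hat x_\tau$ have error at most $4\sigma+9n\tau$, except with probability $O(ne^{4\sigma/\tau}\delta)$ (Theorem 3.1). A factor of order $n$ thus takes the place of the cardinality of the net.

- For $n\ge2$ and $\delta\le c/n^2$, the minimax error under (1) at confidence $3/4$ has the exact order
$$\sigma\Big(1+\frac n{\log(1/\delta)}\Big),$$
for solutions and for optimal values. It is finite for $\delta\le c/n$ and infinite for $\delta>1/(2n)$ (Theorem 4.4).

- Under a non-asymptotic form of the general sampling assumption of [1], uniform in $x$, polynomial rates give sample sizes polynomial in $n$. No calmness condition is needed (Theorem 5.1). The ordinary SAA solution has no such guarantee (Proposition 5.2).

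Two gaps remain. For $c/n^2<\delta\le c/n$, our upper and lower bounds can differ by a factor of order $\log n$. If (1) is replaced by a $p$th moment bound, they differ by a factor of order $n^{1/p}$ for fixed $p$.

Gibbs densities are established tools in optimization. They are used with exact function values in [9], with uniformly bounded errors in [10], and with Lipschitz losses and private data in [11]. Adaptive use of dependent data whose fixed statistics concentrate is studied in [12, 13]. Under (1), $\hat f$ may lie far below $f$ on a random region, and the difficulty is to show that the Gibbs mass does not escape there. We do so through a version of Borell's lemma for convex sets without symmetry.

Section 2 proves this geometric inequality. Sections 3 and 4 contain the upper and lower bounds. Section 5 treats SAA under general sampling, and Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B$ for the closed unit ball, $d(x,A)$ for the distance from $x$ to $A$, and $t_+=\max\{t,0\}$. The letters $c$ and $C$ denote positive absolute constants.

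## 2 Preliminaries from the Brunn–Minkowski inequality

We begin with two classical facts: the Prékopa–Leindler inequality for sets, and Grünbaum's inequality.

**Lemma 2.1** ([14, 15]). *Let $m$ be a measure on $\mathbb R^d$ with a log-concave density.*

*(a) For nonempty Borel sets $A,B$ and $\lambda\in(0,1)$, we have $m((1-\lambda)A+\lambda B)\ge m(A)^{1-\lambda}m(B)^\lambda$.*

*(b) If $m$ is a probability measure, every closed halfspace containing its barycenter has measure at least $1/e$. Hence every closed convex set of measure greater than $1-1/e$ contains the barycenter.*

The next estimate is also standard.

**Lemma 2.2.** *Let $U$ be continuous and convex on $\mathcal X$ with $\min U=0$. If $(x,s)$ has density proportional to $e^{-s}$ on the epigraph of $U$, then $\mathbb E[e^{s/2}]\le2^{n+1}$.*

*Proof.* The expectation equals $2\int_{\mathcal X}e^{-U/2}\big/\int_{\mathcal X}e^{-U}$. If $U(x_0)=0$, then $U((x+x_0)/2)\le U(x)/2$. A change of variables gives $\int_{\mathcal X}e^{-U/2}\le2^n\int_{\mathcal X}e^{-U}$. □

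In the rest of this section, $m$ has a positive log-concave density on $\mathbb R^d$, and $K,L$ are closed convex sets of finite positive measure. Let $z_K$ be the barycenter of $m$ restricted to $K$, and put
$$K_t=z_K+(1+t)(K-z_K),\qquad t\ge0.$$
We assume that, for some $D\ge1$,
$$m(K\cap L)\ge m(K)/D. \tag{3}$$

Borell's lemma [16] controls the mass outside the dilates of a symmetric convex set. Its usual extension to nonsymmetric sets enlarges $K$ by multiples of $K-K$, see [17]. That enlargement would cost us a further factor of the dimension, so we dilate about the barycenter instead.

The proof cuts two sets into matching cells. Such partitions are due to Aurenhammer, Hoffmann and Aronov [18]. The idea of transporting two sets from a common source and adding the maps appears in Alesker, Dar and Milman [19].

**Lemma 2.3.** *Suppose that (3) holds and that*
$$\eta:=\frac{m(L\cap(K_{4D}\setminus K))}{m(K\cap L)}\le\frac15.$$
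*Then $m(L\setminus K)\le2\eta\,m(K\cap L)$.*

*Proof.* Translate so that $z_K=0$, which is an interior point of $K$. For $w$ in the polar set $K^\circ$, let $\ell_w(z)=w^\top z-1$. Then
$$K_t=\{z:\ell_w(z)\le t\text{ for all }w\in K^\circ\}.$$
Let $Z$ be distributed according to $m$ conditioned on $K\cap L$. Since $-\ell_w\ge0$ on $K$ and $\int_K(-\ell_w)\,dm=m(K)$, condition (3) gives
$$\mathbb E[-\ell_w(Z)]\le D\qquad(w\in K^\circ). \tag{4}$$

Fix $t\ge4D$. Put $\lambda=2D/t\le1/2$ and $A=L\cap(K_{2t}\setminus K_t)$. We claim that
$$m(A)\le(2\eta)^{1/\lambda}\,m(K\cap L). \tag{5}$$
Take finitely many distinct $w_j\in K^\circ$, write $\ell_j=\ell_{w_j}$, and let $A'=\{y\in A:\max_j\ell_j(y)>t\}$. As the $w_j$ exhaust a countable dense subset of $K^\circ$, the sets $A'$ increase to $A$. It is therefore enough to prove (5) for $A'$, assuming $m(A')>0$.

Partition $A'$ into Borel sets $A_j$ on which $\ell_j$ attains the maximum. Put $p_j=m(A_j)/m(A')$, and discard the indices with $p_j=0$.

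We next cut $K\cap L$ in the same proportions. The convex function
$$\Phi(b)=\mathbb E\big[\max_j(\ell_j(Z)-b_j)\big]+\sum_jp_jb_j$$
is unchanged when a constant is added to all the $b_j$. On $\{\min_jb_j=0\}$ it is at least $\mathbb E[\min_j\ell_j(Z)]+\sum_jp_jb_j$, so it has a minimizer $b$. Ties in the maximum have probability zero, so $\Phi$ is differentiable. The equation $\nabla\Phi(b)=0$ says that the cells
$$B_j=\{z\in K\cap L:\ \ell_j(z)-b_j>\ell_k(z)-b_k\text{ for all }k\ne j\}$$
satisfy $\mathbb P\{Z\in B_j\}=p_j$.

Let $J$ be the index of the cell containing $Z$. A maximum is at least an average, so (4) yields
$$\mathbb E[\ell_J(Z)-b_J]\ge\sum_jp_j\big(\mathbb E[\ell_j(Z)]-b_j\big)\ge-D-\mathbb E[b_J].$$
Thus the nonnegative variable $-\ell_J(Z)$ has mean at most $D$. Put $B_j'=B_j\cap\{\ell_j\ge-2D\}$ and $r_j=m(B_j')/m(B_j)$. Markov's inequality gives $\sum_jr_jp_j\ge1/2$.

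For $r_j>0$, consider the set $G_j=(1-\lambda)B_j'+\lambda A_j\subseteq L$. At a point $u\in G_j$, the index $j$ is the unique maximizer of $k\mapsto\ell_k(u)-(1-\lambda)b_k$. Hence the sets $G_j$ are disjoint. Moreover,
$$\ell_j(u)>-2D+\lambda t=0,\qquad \ell_w(u)\le2\lambda t=4D\quad(w\in K^\circ),$$
so $G_j\subseteq K_{4D}\setminus K$. By Lemma 2.1(a) and $r_j^{1-\lambda}\ge r_j$,
$$\eta\,m(K\cap L)\ge\sum_jm(B_j')^{1-\lambda}m(A_j)^\lambda\ge\tfrac12\,m(K\cap L)^{1-\lambda}m(A')^\lambda.$$
This proves (5).

The sets $K_t$ cover $\mathbb R^d$. Summing (5) over $t=4D,8D,16D,\dots$ gives
$$\frac{m(L\setminus K)}{m(K\cap L)}\le\eta+(2\eta)^2+(2\eta)^4+(2\eta)^8+\cdots\le\eta+\frac{4\eta^2}{1-4\eta^2}\le2\eta.\qquad\square$$

By log-concavity, it suffices to inspect a thin shell around $K$.

**Proposition 2.4.** *Suppose that (3) holds and that, for some $h\in(0,1]$,*
$$m(L\cap(K_h\setminus K))\le\frac{h\,m(K)}{40D^2}. \tag{6}$$
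*Then $m(L\setminus K)\le m(L)/5$.*

*Proof.* The function $\varphi(t)=\log m(L\cap K_t)$ is concave by Lemma 2.1(a). Conditions (3) and (6) give $\varphi(h)-\varphi(0)\le h/(40D)$. Hence $\varphi(4D)-\varphi(0)\le1/10$, and so $\eta\le e^{1/10}-1<1/8$. Lemma 2.3 gives $m(L\setminus K)\le m(K\cap L)/4$, which is the assertion. □

## 3 Rates of convergence from pointwise bounds

We now apply Proposition 2.4 to the epigraphs of $f$ and $\hat f$. Upward and downward errors play different roles, so we keep them separate.

**Theorem 3.1.** *Let $\sigma\ge0$ and $\tau>0$. Suppose that, for every $x\in\mathcal X$,*
$$\mathbb P\{\hat f(x)>f(x)+\sigma\}\le\delta_+,\qquad\mathbb P\{\hat f(x)<f(x)-\sigma\}\le\delta_-.$$
*Then, with probability at least $1-3\delta_+-1600(n+1)e^{4\sigma/\tau}\delta_-$,*
$$f(\hat x_\tau)-v^*\le4\sigma+9n\tau\qquad\text{and}\qquad|\hat v-v^*|\le\sigma+9n\tau.$$

*Proof.* Put $d=n+1$, $a=\sigma/\tau$, $V=(f-v^*)/\tau$ and $\hat V=(\hat f-v^*)/\tau$. On $\mathbb R^n\times\mathbb R$ let $dm=e^{-s}\,dx\,ds$, and define
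$$K=\{(x,s):x\in\mathcal X,\ s\ge V(x)\},\qquad L=\{(x,s):x\in\mathcal X,\ s\ge\hat V(x)+a\}.$$
The set $K$ and its dilates are deterministic. Let $\hat\mu$ be $m$ conditioned on $L$. The $x$-marginal of $\hat\mu$ is the log-concave Gibbs measure in (2).

We first check (3). By Fubini's theorem and Markov's inequality, except with probability $2\delta_+$,
$$\int_{\{\hat V\le V+a\}}e^{-V}dx\ge\frac12\int_{\mathcal X}e^{-V}dx=\frac{m(K)}2.$$
Since $m(K\cap L)=\int_{\mathcal X}e^{-\max\{V,\hat V+a\}}dx$, condition (3) then holds with $D=2e^{2a}$.

Next we check (6) with $h=1/d$. Let $\bar s$ be the last coordinate of $z_K$. Lemma 2.2 and Jensen's inequality give $\bar s\le2d\log2$. Since $s\ge0$ on $K$,
$$m(K_h)=(1+h)^d\int_Ke^{-s-h(s-\bar s)}\,dx\,ds\le4e\,m(K)\le11\,m(K).$$
A fixed point $(x,s)\notin K$ belongs to $L$ only if $x\in\mathcal X$ and $\hat f(x)<f(x)-\sigma$. Therefore
$$\mathbb E\big[m(L\cap(K_h\setminus K))\big]\le10\,\delta_-\,m(K).$$
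By Markov's inequality, (6) fails with probability at most $400dD^2\delta_-=1600(n+1)e^{4a}\delta_-$.

Suppose now that (3) and (6) hold. Proposition 2.4 gives
$$\hat\mu(K)\ge4/5. \tag{7}$$
Let $u=4a+2(n+5)\log2$, so that $u\le4a+9n$. Using $m(L)\ge m(K)/D$ and Lemma 2.2, we obtain
$$\hat\mu(K\cap\{s>u\})\le D\,2^de^{-u/2}=1/8.$$
The closed convex set $\{x:V(x)\le u\}$ therefore has Gibbs measure at least $4/5-1/8>2/3$. By Lemma 2.1(b) it contains $\hat x_\tau$. This proves the first inequality.

For the second, let $s_0=\min\hat V+a$. Apply (7), and then Lemma 2.2 to $\hat V+a-s_0$:
$$\tfrac12\le\hat\mu\{s\ge0\}\le2^de^{s_0/2}.$$
Thus $s_0\ge-2(n+2)\log2\ge-9n$, that is, $\hat v\ge v^*-\sigma-9n\tau$. Finally, let $x^*$ minimize $f$. Then $\hat v\le\hat f(x^*)\le v^*+\sigma$, except with probability $\delta_+$. □

**Corollary 3.2.** *Let $(f,\hat f)$ be $(\sigma,\delta)$-accurate with $\sigma>0$ and $0<\delta<1/n$. Take $\tau=8\sigma/\log\frac1{n\delta}$. Then, with probability at least $1-3203\sqrt{n\delta}$,*
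$$\max\{f(\hat x_\tau)-v^*,\ |\hat v-v^*|\}\le\sigma\Big(4+\frac{72\,n}{\log\frac1{n\delta}}\Big).$$

*Proof.* Apply Theorem 3.1, noting that $e^{4\sigma/\tau}=(n\delta)^{-1/2}$. □

**Remark 3.3.** The barycenter need not be computed exactly. A log-concave density on $\mathbb R$ with variance one is bounded by one [15], and $1/e-1/30>1/3$. Hence the conclusion holds for every point within distance $1/30$ of $\hat x_\tau$ in the norm given by the inverse Gibbs covariance. The mean of $k$ independent Gibbs draws has expected squared distance $n/k$ in this norm. So $O(n)$ draws suffice at any fixed confidence level, and they require no new scenarios.

## 4 Optimality of the rates

This section shows that other procedures cannot do essentially better. A *rule* is a measurable, possibly randomized, map which sees the whole function $\hat f$ and knows $\mathcal X$, $\sigma$ and $\delta$. A solution rule returns $x\in\mathcal X$ and has error $f(x)-v^*$. A value rule returns $v\in\mathbb R$ and has error $|v-v^*|$. Every statement below holds for both kinds of rule. We assume $n\ge2$, and all the examples have $\mathcal X=\mathcal B$.

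### 4.1 The necessary pointwise confidence

**Theorem 4.1.** *For every rule, every $\delta\in(0,1)$ and every $\epsilon<\infty$, there is a $(0,\delta)$-accurate pair on which the error exceeds $\epsilon$ with probability at least $\frac12\min\{1,n\delta\}$.*

*Proof.* For $\Lambda>0$ and $\omega\in\{\pm1\}^n$, put
$$f_\omega(x)=\Lambda\max_i\omega_ix_i,\qquad f_{\omega,j}(x)=\Lambda\max_{i\ne j}\omega_ix_i.$$
Their minima on $\mathcal B$ are $-\Lambda/\sqrt n$ and $-\Lambda/\sqrt{n-1}$. Let $q=\min\{1,n\delta\}$ and $f=f_\omega$. With probability $q$ let $\hat f=f_{\omega,J}$, where $J$ is uniform on $\{1,\dots,n\}$. Otherwise let $\hat f=f$. At a fixed $x$, an error requires $J$ to be the unique maximizing index. The pair is therefore $(0,\delta)$-accurate.

Choose $\omega$ uniformly. The function $f_{\omega,J}$ does not depend on $\omega_J$. On this input, a solution rule returns a point with $\omega_Jx_J\ge0$ with probability at least $1/2$, and its error is then at least $\Lambda/\sqrt n$.

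For a value rule, let $r$ be the probability that its output on $f_{\omega,J}$ exceeds the midpoint of the two minima. On the pairs above, it errs by at least half their difference with average probability at least $q(1-r)$. On the exact pairs $f=\hat f=f_{\omega,j}$, it does so with average probability at least $r$. One of these two numbers is at least $q/2$.

In both cases, fix a pair attaining the average and take $\Lambda$ large. □

### 4.2 The necessary pointwise accuracy

We use paraboloids with spikes. A paraboloid with one spike appears in the work of Bakhtiari, Lattimore and Szepesvári on bandit optimization [20]. For solution rules we also need to hide a second spike next to the true one.

Let $0<\gamma\le1/100$ and $R=\sqrt{1+2\gamma}$. For a finite set $\Theta$ of unit vectors, put $Z_\Theta=\{z:\|z-\theta\|\ge R\text{ for all }\theta\in\Theta\}$. Define the convex function
$$f_\Theta(x)=\max_{z\in Z_\Theta}\big(z^\top x-\tfrac12\|z\|^2\big)=\tfrac12\|x\|^2-\tfrac12d(x,Z_\Theta)^2.$$
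Then $\min f_\emptyset=0$ and $f_{\{\theta\}}(\theta)=-\gamma$. Since $-\gamma\theta\in Z_{\{\theta\}}$,
$$f_{\{\theta\}}(x)-\min_{\mathcal B}f_{\{\theta\}}\ge\gamma\,(1-\theta^\top x-\gamma/2). \tag{8}$$
We also use the spherical cap bound [21]: if $\theta'$ is uniform on the unit sphere and $\|w\|=1$, then
$$\mathbb P\{w^\top\theta'>t\}\le e^{-nt^2/2}\qquad(t\ge0). \tag{9}$$

**Lemma 4.2.** *Fix $x\in\mathcal B$ and a set $\Theta$ with at most one element. Let $\theta'$ be uniform on the unit sphere, and put $C_1=45000$. Then*
$$0\le f_\Theta(x)-f_{\Theta\cup\{\theta'\}}(x)\le C_1(\gamma+\zeta^2)^2$$
*for a random variable $\zeta$ with $\mathbb P\{\zeta^2>u\}\le4e^{-nu/2}$ for all $u\ge0$.*

*Proof.* The first inequality is clear. Let $z$ be a nearest point of $Z_\Theta$ to $x$. If $\Theta=\{\theta\}$, put $w=(z-\theta)/\|z-\theta\|$. If $\Theta$ is empty, then $z=x$, and we let $w$ be any unit vector. In both cases $x-z$ is a multiple of $w$. Write $z=\|z\|w'$ with $\|w'\|=1$, and set
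$$\zeta=\max\{|w^\top\theta'|,\ |w'^\top\theta'|\}.$$
The tail bound follows from (9).

Every point of norm $3$ lies in $Z_{\Theta\cup\{\theta'\}}$, so the difference in the lemma is at most $9/2$. This settles the case $\zeta>1/10$.

Assume $\zeta\le1/10$, and let
$$\Delta=R^2-\|z-\theta'\|^2\le2\gamma+\zeta^2-(\|z\|-\zeta)^2.$$
If $\Delta\le0$, then $z\in Z_{\Theta\cup\{\theta'\}}$ and the difference is zero. If $\Delta>0$, then $\|z\|<0.3$. The projection $y$ of $z-\theta'$ onto $w^\perp$ then satisfies $\|y\|\ge\sqrt{1-\zeta^2}-\|z\|\ge1/2$.

Put $z'=z+\Delta y/\|y\|$. Since $y\perp w$, we have $z'\in Z_\Theta$ and $\|x-z'\|^2=\|x-z\|^2+\Delta^2$. Moreover,
$$\|z'-\theta'\|^2\ge\|z-\theta'\|^2+2\Delta\|y\|\ge R^2.$$
So $z'\in Z_{\Theta\cup\{\theta'\}}$, and the difference is at most $\Delta^2/2\le2(\gamma+\zeta^2)^2$. □

**Theorem 4.3.** *Let $\sigma>0$ and fix a rule.*

*(a) For $0<\delta\le1/2$, there is a $(\sigma,\delta)$-accurate pair on which the error is at least $c\sigma(1+n/\log(1/\delta))$ with probability at least $1/3$.*

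*(b) For $p\ge1$, there is a pair with $\sup_x\mathbb E|\hat f(x)-f(x)|^p\le\sigma^p$ on which the error is at least $c\sigma n/p^2$ with probability at least $1/3$.*

*Proof.* Take $\hat f=0$, with $f=\pm\sigma x_1$ for solution rules and $f=\pm\sigma$ for value rules. One of the two signs forces error at least $\sigma$ with probability at least $1/2$. This proves (a) when $n<200\log(4/\delta)$, and (b) when $n<100$.

In the remaining cases $n\ge100$. We show that every rule has error at least $\gamma/8$, with probability at least $1/3$, on a pair which is either exact or of the form $(f_\Theta,f_{\Theta\cup\{\theta'\}})$ in Lemma 4.2.

For a solution rule, let $\theta,\theta'$ be independent and uniform on the sphere. Take $f=f_{\{\theta\}}$ and $\hat f=f_{\{\theta,\theta'\}}$. By (9), $\theta^\top\theta'\le1/2$ with probability at least $2/3$. In that event the output $x$ satisfies
$$\min\{\theta^\top x,\ \theta'^\top x\}\le\|\theta+\theta'\|/2\le\sqrt3/2.$$
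The input is symmetric in $\theta$ and $\theta'$, so $\theta^\top x\le\sqrt3/2$ with probability at least $1/3$. By (8), the error is then at least $\gamma/8$. Some fixed $\theta$ attains this probability.

For a value rule, compare the pair $(f_\emptyset,f_{\{\theta'\}})$ with the exact pairs $(f_{\{\theta\}},f_{\{\theta\}})$. After averaging over $\theta$, the inputs have the same law, while the optimal values differ by at least $\gamma$. One of these pairs therefore forces error at least $\gamma/2$ with probability at least $1/2$.

These arguments are unaffected if all functions are multiplied by a common positive constant.

For (a), take $\gamma=2\log(4/\delta)/n$. By Lemma 4.2 the pairs are $(4C_1\gamma^2,\delta)$-accurate. After multiplication by $\sigma/(4C_1\gamma^2)$, the error is at least $\sigma/(32C_1\gamma)$, as required.

For (b), take $\gamma=1/n$. Integrating the tail bound in Lemma 4.2 shows that the pointwise $L^p$ error is at most $Cp^2/n^2$. Multiplication by $\sigma n^2/(Cp^2)$ completes the proof. □

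Define the minimax error $\mathcal R(n,\sigma,\delta)$ as the infimum of all $\epsilon$ with the following property: for every $\mathcal X\subset\mathbb R^n$ as above, some rule has error at most $\epsilon$ with probability at least $3/4$ on every $(\sigma,\delta)$-accurate pair.

**Theorem 4.4.** *Let $n\ge2$, $\sigma>0$ and $c_0=10^{-9}$. The following hold for solution rules and for value rules.*

*(a) If $\delta>1/(2n)$, then $\mathcal R(n,\sigma,\delta)=\infty$.*

*(b) If $0<\delta\le c_0/n$, then*
$$c\,\sigma\Big(1+\frac n{\log\frac1\delta}\Big)\le\mathcal R(n,\sigma,\delta)\le C\sigma\Big(1+\frac n{\log\frac1{n\delta}}\Big).$$

*(c) If $0<\delta\le c_0/n^2$, these two bounds agree up to an absolute constant. This order is attained by $\hat x_\tau$ and $\hat v$, with $\tau$ as in Corollary 3.2.*

*Proof.* Part (a) follows from Theorem 4.1. Part (b) combines Theorem 4.3(a) with Corollary 3.2, since $3203\sqrt{c_0}<1/4$. In (c) we have $n\delta\le\sqrt\delta$, so $\log\frac1{n\delta}\ge\frac12\log\frac1\delta$. □

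## 5 SAA under heavy tailed distributions and general sampling

We return to $\hat f=\hat f_N$. Assume that each $F(\cdot,\xi)$ is continuous and convex on $\mathcal X$, and that $f$ is finite and continuous.

### 5.1 Polynomial sample sizes

The following is a non-asymptotic version of [1, Assumption 1], with a constant that does not depend on $x$.

**Assumption 1.** *There are a nondecreasing function $\alpha:\mathbb R_+\to\mathbb R_+$, positive on $(0,\infty)$, and positive numbers $C_0$ and $\beta(N)$ such that*
$$\mathbb E\big[\alpha(|\hat f_N(x)-f(x)|)\big]\le C_0/\beta(N)\qquad\text{for every }x\in\mathcal X.$$

**Theorem 5.1.** *Let Assumption 1 hold, let $\epsilon>0$, and take $\tau=\epsilon/(13n)$. Then*
$$\mathbb P\big\{f(\hat x_\tau)-v^*>\epsilon\ \text{ or }\ |\hat v-v^*|>\epsilon\big\}\le\frac{C\,C_0\,n}{\beta(N)\,\alpha(\epsilon/(13n))}.$$
*In particular, let $\alpha(t)=t^p$ and $\beta(N)=N^{p/2}$. Then this probability is at most $\rho$ whenever*
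$$N\ge169\,(CC_0/\rho)^{2/p}\,n^{2+2/p}\,\epsilon^{-2}.$$

*Proof.* By Markov's inequality, (1) holds with $\sigma=\tau$ and $\delta=C_0/(\beta(N)\alpha(\tau))$. Apply Theorem 3.1, noting that $4\sig+9n\tau\le\epsilon$ for $\sigma=\tau$. □

The corresponding result in [1, Theorem 5.1] assumes H-calmness and a tail bound for its modulus, and its constant depends on a covering of $\mathcal X$. Here neither assumption is needed, and $C$ is absolute. The optimal value in Theorem 5.1 is that of the ordinary SAA problem.

If $\sup_x\operatorname{Var}F(x,\xi)<\infty$, then Assumption 1 holds with $p=2$ under pairwise independent sampling and Latin hypercube sampling [22]. It also holds for scrambled nets, with $C_0$ proportional to their gain bound [23]. A faster pointwise rate is inherited through $\beta(N)$.

Theorems 4.3(b) and 5.1 show that a pointwise $L^p$ error $\sigma$, with $p\ge1$, gives a minimax error between $c\sigma n/p^2$ and $C\sigma n^{1+1/p}$.

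### 5.2 Pairwise independent sampling

The lower bounds of Section 4 range over all approximations satisfying a pointwise hypothesis, including biased ones. We now give two examples with identically distributed, pairwise independent samples. Both adapt Feldman's idea [24] of hiding one of many nearly orthogonal directions from the sample.

Let $M=2^k\ge4$ and $N=M-1$. We use the classical Hadamard design. Draw $r_1,\dots,r_M$ independently and uniformly from $\mathbb F_2^k$, and put
$$\omega^i_j=(-1)^{i^\top r_j},\qquad i\in\mathbb F_2^k\setminus\{0\},\quad 1\le j\le M. \tag{10}$$
The $N$ vectors $\omega^i$ are pairwise independent and uniform on $\{\pm1\}^M$.

Let $E$ be the event that $r_J=0$ for exactly one index $J$. It has probability $(1-1/M)^{M-1}\ge1/e$. On $E$, we have $\omega_J^i=1$ for all $i$, while every other coordinate has sample mean $-1/N$. Maxima over the empty set are taken to be zero.

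**Proposition 5.2.** *If $M\le e^{n/16}$, there is a convex, $2$-Lipschitz integrand on $\mathcal B$ with the following property. For a pairwise independent sample of size $N$, with probability at least $1/e$, the SAA problem has a unique solution and its error is $1/4$.*

*Proof.* By (9) and a union bound, there are unit vectors $\theta_1,\dots,\theta_M$, forming a set closed under negation, with $\theta_j^\top\theta_l\le1/2$ for $j\ne l$. Put
$$F(x,\omega)=\max_{j:\,\omega_j=-1}\big(\theta_j^\top x-\tfrac12\big)_+-\frac1M\sum_j\omega_j\theta_j^\top x,$$
and use the sample (10). Then $v^*=f(0)=0$ and $f(\theta_j)=1/4$.

On $E$, the linear part of $\hat f_N$ is $-\theta_J^\top x/N$, because $\sum_j\theta_j=0$. The remaining part is nonnegative and vanishes at $\theta_J$. Thus $\theta_J$ is the unique minimizer. □

So the passage from the minimizer to the barycenter reduces an exponential sample size to a polynomial one. The next result shows that an error factor of order $n$ is necessary, up to $\sqrt{\log N}$, even for pairwise independent samples.

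**Proposition 5.3.** *Let $n\ge900$ and $M\ge n^3$. Consider any procedure which observes all $N$ functions $F(\cdot,\xi^i)$ and returns a point of $\mathcal B$. There are a convex program with $\sup_x\operatorname{Var}F(x,\xi)\le1$ and a pairwise independent sample for which its error is at least $cn/\sqrt{N\log N}$ with probability at least $0.3$.*

*Proof.* Let $g,v_1,\dots,v_M$ be independent standard Gaussian vectors in $\mathbb R^n$. Put $t=\sqrt{2\log(100M)}\ge3$ and $\kappa=n/(400t^2)$. Use the sample (10) with
$$F(x,\omega)=\frac1{4\sqrt M}\Big[-\Big(\sqrt\kappa\,g+\sum_j\omega_jv_j\Big)^{\!\top}x+2\kappa\max_{j:\,\omega_j=-1}(v_j^\top x-t)_+\Big].$$
By standard Gaussian estimates [25], each of the following holds with probability at least $0.99$:

1. The matrix with rows $v_j^\top$ has spectral norm at most $3\sqrt M$.
2. $\max_j\|v_j\|\le\sqrt n+t$.
3. $\|g\|^2\ge n/2$.
4. $\max_jv_j^\top g/\|g\|\le t$.

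Under 1, the linear part of $F$ has standard deviation at most $3/4$ with respect to $\omega$. Under 2, the other part lies in $[0,1/4]$, because $M\ge n^3$. This gives the variance bound. Under 3 and 4, evaluation at $g/\|g\|$ gives
$$4\sqrt M\,v^*\le-\sqrt{\kappa n/2}.$$

Condition on values of $r_1,\dots,r_M$ for which $E$ occurs. The observed functions depend on $(g,v_J)$ only through $\sqrt\kappa\,g+v_J$. Hence $U=g-\sqrt\kappa\,v_J$ is independent of the observations, and has law $N(0,(1+\kappa)I)$. A fresh scenario has $\omega_J=-1$ with probability $1/2$, so
$$4\sqrt M\,f(x)\ge-\sqrt\kappa\,g^\top x+\kappa(v_J^\top x-t)=-\sqrt\kappa\,U^\top x-\kappa t.$$
With conditional probability at least $0.99$, the output $x$ satisfies $U^\top x\le3\sqrt{1+\kappa}\le3+\sqrt\kappa\,t$.

All these events occur together with probability at least $1/e-0.05>0.3$. Then
$$4\sqrt M\,(f(x)-v^*)\ge\sqrt\kappa\,\big(\sqrt{n/2}-3-2\sqrt\kappa\,t\big)\ge\frac{\sqrt{\kappa n}}2=\frac n{40t}.$$
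By averaging, some fixed choice of $g,v_1,\dots,v_M$ satisfies the variance bound and has failure probability at least $0.3$. □

## 6 Conclusions

For convex programs on compact convex sets, a pointwise failure probability of order $1/n$ is necessary and sufficient for an optimization guarantee based on (1) alone. When $\delta\le c/n^2$, the best possible error has order $\sigma(1+n/\log(1/\delta))$. The ordinary SAA value attains it for optimal values, and a Gibbs barycenter attains it for solutions. As a result, polynomial pointwise rates that are uniform in $x$ lead to sample sizes polynomial in the dimension, whatever the sampling scheme.

We have not determined the exact order for $\delta$ close to $1/n$, nor whether the factor $n^{1/p}$ under a pure moment assumption can be removed.
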